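\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ta}{\widetilde{\alpha}}

\begin{document}

\title{A short proof that the weakened restricted isometry property\\
implies robust width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weakened restricted isometry property (RIP) asks for a lower bound on
combinations of $k$ atoms and an upper bound on single atoms. Using Maurey's
empirical method, Zhang showed that it implies the robust width property, and
hence stable and robust recovery. In this note, we prove the same theorem in a
few lines, without sampling or moment computations. The hypotheses give an
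inequality between $k$ atoms that is affine in each of them, so it holds on
their convex hull, and the theorem is its diagonal case. We also show that the
constant is optimal.
\end{abstract}

\section{Introduction}
The restricted isometry property (RIP) of Cand\`es and Tao \cite{CT} is a
standard sufficient condition for sparse recovery. Lecu\'e and Mendelson
\cite{LM} showed that exact recovery needs its upper bound only on $1$-sparse
vectors. Zhang \cite[Theorem 1]{Z} extended this weakened RIP to general atoms
and proved that it implies the robust width property of Cahill and Mixon
\cite{CM}. The proofs in \cite{LM,Z}, like that of Oliveira's earlier transfer
principle \cite[Lemma 5.1]{O}, use Maurey's empirical method: they build a
random sparse approximation of a vector and compute its second moments. In this
note, we prove Zhang's theorem, with the same hypotheses and the same constant,
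without building any approximation. The key observation is that, for a quadratic
form $q$ of any signature, the function $\sum_i q(x_i)-q(\sum_i x_i)$ is affine
in each $x_i$. To bound it on the unit ball of the atomic norm, one therefore
only has to bound it on atoms, and the weakened RIP does exactly that.

\section{Robust width and weakened RIP}
\subsection{Robust width property}
Throughout, $\cH$ is a finite-dimensional Hilbert space with norm $\|\cdot\|$,
and $\Phi:\cH\to\mathbb{F}^m$ is linear, where
$\mathbb{F}\in\{\RR,\mathbb{C}\}$ and $\mathbb{F}^m$ carries the Euclidean norm
$\|\cdot\|_2$. We regard complex spaces as real ones by taking the real part of
the inner product.

\begin{definition}[robust width property, \cite{CM}]
The operator $\Phi$ has the $(\rho,\alpha)$-robust width property with respect
to a norm $\|\cdot\|_\sharp$ on $\cH$ if, for all $x\in\cH$,
$$\|x\|>\rho\|x\|_\sharp\quad\Longrightarrow\quad\|\Phi x\|_2\geq\alpha\|x\|.$$
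\end{definition}

\subsection{Weakened RIP}
Fix a set $\cB=-\cB\subseteq\cH$ of \emph{atoms} that spans $\cH$. Its atomic
norm \cite{CRPW} and its $k$-simple subset are
$$\|x\|_\cB=\inf\Big\{\sum_{b\in\cB}\sigma_b:\
x=\sum_{b\in\cB}\sigma_b b,\ \sigma_b\geq0\Big\},\qquad
\cA=\Big\{\sum_{i=1}^k\sigma_ib_i:\ \sigma_i\geq0,\ b_i\in\cB\Big\}.$$
Let $K$ be the closed convex hull of $\cB$. For $x\neq0$ we have
$x/\|x\|_\cB\in K$, since this point is a limit of the convex combinations
$x/\sum_b\sigma_b$. Signed coordinate vectors give the $\ell_1$-norm and the
$k$-sparse vectors. Rank-one matrices of norm one give the nuclear norm and the
matrices of rank at most $k$.

\begin{definition}[weakened RIP, \cite{LM,Z}]
For $\alpha,\beta>0$, the operator $\Phi$ has the $(k,\alpha,\beta)$-weakened
RIP if
\begin{enumerate}
\item[a)] $\|\Phi x\|_2\geq\alpha\|x\|$ for all $x\in\cA$, and
\item[b)] $\|\Phi b\|_2\leq\beta\|b\|$ for all $b\in\cB$.
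\end{enumerate}
\end{definition}

This is the ``generalized-weaken-RIP'' of \cite{Z}; the usual RIP would require
b) on all of $\cA$. Since $\cB\subseteq\cA$, the two conditions force
$\beta\geq\alpha$.

\section{Main results}
We begin with the main theorem of \cite{Z}. Here $\rho$ is any positive number
for which the square root is defined.

\begin{theorem}[weakened RIP implies robust width]\label{main}
Suppose that $\|b\|=1$ for all $b\in\cB$ and that $\Phi$ has the
$(k,\alpha,\beta)$-weakened RIP with $k\geq2$. Then $\Phi$ has the
$(\rho,\ta)$-robust width property with respect to $\|\cdot\|_\cB$, where
$$\ta=\sqrt{\alpha^2-\frac{\beta^2-\alpha^2}{\rho^2(k-1)}}.$$
\end{theorem}

\begin{proof}
Let $q(x)=\|\Phi x\|_2^2-\alpha^2\|x\|^2$. Since $q\leq\beta^2-\alpha^2$ on
$\cB$ and $q\geq0$ on $\cA$, all $x_1,\dots,x_k\in\cB$ satisfy
\begin{equation}\label{key}
q(x_1)+\dots+q(x_k)-q(x_1+\dots+x_k)\leq k(\beta^2-\alpha^2).
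\end{equation}
The left side is affine in each $x_i$ when the others are fixed, because the
terms quadratic in $x_i$ cancel. So, one variable at a time, \eqref{key} extends
from $\cB$ to its closed convex hull $K$.

Now let $\|x\|>\rho\|x\|_\cB$, and take every $x_i$ equal to $u=x/\|x\|_\cB$.
Then \eqref{key} reads $(k-k^2)q(u)\leq k(\beta^2-\alpha^2)$, and therefore
\[
\|\Phi x\|_2^2\ \geq\
\alpha^2\|x\|^2-\frac{\beta^2-\alpha^2}{k-1}\|x\|_\cB^2\ \geq\ \ta^2\|x\|^2.
\qedhere
\]
\end{proof}

\begin{remark}[relation to earlier proofs]
The proofs in \cite[Lemma 2.7]{LM} and \cite{Z} turn a representation of $x$
into a random vector $Y$, draw independent copies $Y_1,\dots,Y_k$, evaluate
diagonal and off-diagonal moments, and then estimate the resulting weighted
sums. Working with a single quadratic form, as we do, follows Oliveira \cite{O}.
Even with that economy, the empirical method has to construct the $Y_i$ and
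establish the identity
$$\mathbb{E}\,q(Y_1+\dots+Y_k)=k\,\mathbb{E}\,q(Y)+k(k-1)\,q(\mathbb{E}Y).$$
De Klerk, Laurent and Sun \cite[Section 2]{KLS} obtain the same identity from
the multinomial theorem, in their proof of the closely related Bomze--de Klerk
bound for quadratic forms on a simplex. The proof above needs neither the
construction nor the identity: the factor $k-1$ comes from $q(ku)=k^2q(u)$. It
can be viewed as a derandomization, since averaging \eqref{key} over independent
atoms leads back to Maurey's argument. Unlike greedy derandomizations of
Maurey's lemma (see \cite{I}), it selects no atoms and tracks no approximation
error.

The underlying device is classical. Up to the factor $k-k^2$, the left side of
\eqref{key} is the polar form, or blossom, of $q$ viewed as a polynomial of
degree at most $k$ \cite{R}. Bounding a polynomial by the vertex values of its
blossom is a standard technique; see, e.g., \cite{BG}. Our contribution is to
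notice that the weakened RIP is a bound on these vertex values. We know of no
earlier proof of Theorem~\ref{main}, or of the transfer principle, along these
lines.
\end{remark}

\begin{remark}[the constant is optimal]
For $\rho\geq1$ the conclusion is vacuous, as $\|x\|\leq\|x\|_\cB$. Fix any
$k\geq2$, $\beta\geq\alpha>0$ and $0<\rho<1$ for which $\ta$ is defined. On
$\RR^n$ with $n>k$, put $s(x)=\sum_jx_j$, take $\cB=\{\pm e_1,\dots,\pm e_n\}$,
and define
$$\|x\|^2=(1-\rho^2)\|x\|_2^2+\rho^2s(x)^2,\qquad
\Phi x=\Big(\sqrt{\beta^2-\rho^2\ta^2}\;x,\ \rho\ta\,s(x)\Big)\in\RR^{n+1}.$$
Then $\|e_j\|=1$, $\|\Phi e_j\|_2=\beta$, and
$$q(x)=\frac{\beta^2-\alpha^2}{k-1}\big(k\|x\|_2^2-s(x)^2\big).$$
This form, familiar from the study of $k$-locally positive semidefinite matrices
\cite{BDSS}, is nonnegative on $\cA$ by the Cauchy--Schwarz inequality. So the
hypotheses of Theorem~\ref{main} hold. The vector $u=(1/n,\dots,1/n)$ has
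$\|u\|_\cB=1$ and $\|u\|>\rho$, while $\|u\|\to\rho$ and
$\|\Phi u\|_2\to\rho\ta$ as $n\to\infty$. Hence $\ta$ cannot be replaced by a
larger constant depending only on $k,\alpha,\beta,\rho$.
\end{remark}

In \cite[Theorem 2]{Z}, recovery guarantees are deduced from Theorem~\ref{main}
by quoting \cite{CM,Z2}. To keep this note self-contained, we include that
deduction. The argument is condensed from those two papers and is not new.

\begin{definition}[compressed sensing space, \cite{CM}]\label{cs}
The triple $(\cH,\cA,\|\cdot\|_\cB)$ is a compressed sensing space with bound
$L$ if, given $a\in\cA$, each $v\in\cH$ can be split as $v=z_1+z_2$ with
$$\|a+z_1\|_\cB=\|a\|_\cB+\|z_1\|_\cB,\qquad\|z_2\|_\cB\leq L\|v\|.$$
\end{definition}

The further requirement $0\in\cA$ of \cite{CM} is automatic here. We write
$\|\cdot\|_\diamond$ for the dual norm of $\|\cdot\|_\cB$ and $\Phi^*$ for the
adjoint of $\Phi$.

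\begin{theorem}[weakened RIP implies stable and robust recovery]\label{rec}
In the setting of Theorem~\ref{main}, suppose that $(\cH,\cA,\|\cdot\|_\cB)$ is
a compressed sensing space with bound $L$ and that
$\rho>\rho_0:=\sqrt{(\beta^2-\alpha^2)/(\alpha^2(k-1))}$. Let
$x^\natural\in\cH$, $a\in\cA$, $w\in\mathbb{F}^m$ and $\lambda,\sigma>0$, and
put $y=\Phi x^\natural+w$ and $d=\|x^\natural-a\|_\cB$.
\begin{enumerate}
\item[a)] (Lasso) If $0<\theta<1$, $\|\Phi^*w\|_\diamond\leq\theta\lambda\sigma$
and $\rho<\frac{1-\theta}{2L}$, then every minimizer $x^*$ of
$\frac12\|\Phi x-y\|_2^2+\lambda\sigma\|x\|_\cB$ obeys
$$\|x^*-x^\natural\|\leq\Big(\frac{1-\theta}{2\rho}-L\Big)^{-1}d
+\frac{(1+\theta)\lambda\sigma}{\ta^2\rho}.$$
\item[b)] (Basis pursuit) If $\|w\|_2\leq\epsilon$ and $\rho<\frac1{4L}$, then
every minimizer $x^*$ of $\|x\|_\cB$ subject to $\|\Phi x-y\|_2\leq\epsilon$
obeys
$$\|x^*-x^\natural\|\leq4\rho d+\frac{2\epsilon}{\ta}.$$
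\item[c)] (Dantzig selector) If $\|\Phi^*w\|_\diamond\leq\lambda\sigma$ and
$\rho<\frac1{2L}$, then every minimizer $x^*$ of $\|x\|_\cB$ subject to
$\|\Phi^*(\Phi x-y)\|_\diamond\leq\lambda\sigma$ obeys
$$\|x^*-x^\natural\|\leq\Big(\frac1{2\rho}-L\Big)^{-1}d
+\frac{2\lambda\sigma}{\ta^2\rho}.$$
\end{enumerate}
\end{theorem}

\begin{proof}
Put $h=x^*-x^\natural$ and $\Delta=\|x^*\|_\cB-\|x^\natural\|_\cB$, and set
$\theta=0$ in b) and c).

\textbf{Step 1:} We bound $\Delta$ and $\Phi h$. In a), $\Phi^*(w-\Phi h)$ is a
subgradient of $\lambda\sigma\|\cdot\|_\cB$ at $x^*$, so
$$\|\Phi h\|_2^2+\lambda\sigma\Delta\leq\langle\Phi^*w,h\rangle
\leq\theta\lambda\sigma\|h\|_\cB.$$
Thus $\Delta\leq\theta\|h\|_\cB$ and, since $\Delta\geq-\|h\|_\cB$, also
$\|\Phi h\|_2^2\leq(1+\theta)\lambda\sigma\|h\|_\cB$. In b) and c), $x^\natural$
is feasible, so $\Delta\leq0$. The constraints give $\|\Phi h\|_2\leq2\epsilon$
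in b), and
$\|\Phi h\|_2^2=\langle\Phi^*\Phi h,h\rangle\leq2\lambda\sigma\|h\|_\cB$ in c).

\textbf{Step 2:} If $\|h\|>\rho\|h\|_\cB$, then $\ta\|h\|\leq\|\Phi h\|_2$ by
Theorem~\ref{main}, and Step 1 bounds $\|h\|$ by the second term of each claim.
Otherwise, split $h=z_1+z_2$ as in Definition~\ref{cs}. Then
$$\|x^*\|_\cB\geq\|a\|_\cB+\|z_1\|_\cB-\|z_2\|_\cB-d
\geq\|x^\natural\|_\cB+\|h\|_\cB-2L\|h\|-2d.$$
Hence $(1-\theta)\|h\|/\rho\leq\|h\|_\cB-\Delta\leq2L\|h\|+2d$, which bounds
$\|h\|$ by the first term of each claim.
\end{proof}

\begin{remark}
In \cite{Z}, part b) is printed with $\sigma$ in place of $\epsilon$, and with
$2\rho$ in place of the constant $4\rho$ of \cite[Theorem 3]{CM}. The value
$2\rho$ is too small. In Euclidean $\RR^{38}$, take the signed coordinate
vectors as atoms, $k=2$ and $L=\sqrt2$, and let $\Phi$ be the orthogonal
projection whose kernel is spanned by the all-ones vector $\mathbf{1}$. The
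weakened RIP holds with $\alpha^2=36/38$ and $\beta^2=37/38$, so $\rho_0=1/6$
and $\rho=0.17$ is allowed. Let $\epsilon=0$, let $x^\natural$ consist of $19$
ones and $19$ zeros, and let $a$ keep two of the ones, so that $d=17$. Then
$x^\natural-\mathbf{1}$ is a minimizer, and its error $\sqrt{38}$ exceeds
$2\rho d=5.78$.
\end{remark}

\end{document}
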